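# The Entropy of a Binary Hidden Markov Process at Large Orders in the Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the entropy rate $H=\sum_k H^{(k)}\epsilon^k$ of a stationary two-state Markov chain observed through a binary symmetric channel with noise $\epsilon$. For every such chain that has positive transition probabilities and is not i.i.d., symmetric or not, we prove that
$$H^{(k)}=(-1)^{k+1}A\,\rho^{-k}\,k^{-5/6}\,e^{-\mu k^{1/3}}\bigl(1+O(k^{-1/3})\bigr).$$
The constants $\rho$ and $\mu$ are given in closed form, and $A>0$ is an explicit, exponentially convergent limit. In particular, $\rho$ is the exact radius of convergence. For the symmetric chain we also give a finite formula for every coefficient.

**Key words:** Hidden Markov Process, entropy rate, large-order behavior, Lifshitz singularity

## 1 Introduction

A source with memory, observed through a noisy channel, is commonly modelled as a *Hidden Markov Process* (HMP) [1]. The entropy rate $H$ of the observed sequence sets the limit to which it can be compressed, and it determines how much information the channel carries about the source. Blackwell [2] expressed $H$ as an integral, but the measure in that integral is not explicit even when source and channel are binary. Much work has therefore gone into the expansion of $H$ in the noise parameter $\epsilon$.

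The first order was obtained in [3, 4]. Zuk, Kanter and Domany [5] calculated the second order for the symmetric chain. They reached the eleventh order by conjecturing that each coefficient can be read off a chain of finite length. That conjecture was proved in [6] under an analyticity assumption. Han and Marcus proved analyticity [7] and established the finite-length property for a wider class of processes [8].

These results allow any one coefficient to be computed, but they do not describe the series as a whole. Its radius of convergence was estimated in [5] by extrapolation from eleven terms, and lower bounds on domains of analyticity were given in [7, 9].

In this paper we find the asymptotic form of the coefficients, including the constant factor. The result holds for every two-state chain with positive transition probabilities that is not i.i.d. The $k$-th coefficient turns out to be governed by rare observed words that contain a periodic stretch of length proportional to $k^{1/3}$.

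This is the rare-region mechanism of Lifshitz and Griffiths [10]. The final saddle-point sum is of the same type as for compressed random walks [11, Sec. 3]. We take from [7] the idea of following the filtering recursion for complex $\epsilon$, and our use of discs to exclude zeros is in the tradition of the Lee–Yang theorem [12].

In Sec. 2 we state the theorem and introduce the transfer matrices. Sec. 3 gives all the coefficients for the symmetric chain. In Sec. 4 we write $H$ as a sum over finite words and bound each term, and in Sec. 5 we prove the theorem. Sec. 6 treats the radius of convergence, and Sec. 7 is a summary.

## 2 The Process and its Transfer Matrices

### 2.1 The entropy and the main result

The source is a stationary Markov chain on $\{0,1\}$ with transition probabilities $p_{ij}>0$ and stationary distribution $(\pi_0,\pi_1)$. Each symbol is flipped independently with probability $\epsilon$. The probability $Q(w)$ of observing the word $w=r_1\dots r_N$ is a polynomial in $\epsilon$, and $Q(\emptyset)=1$. With natural logarithms, put
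$$\Phi(w)=Q(w)\log Q(w),\qquad H_N=-\sum_{|w|=N}\Phi(w),\qquad C_N=H_N-H_{N-1}.$$
The entropy rate is $H=\lim C_N$ [13]. We denote its $k$-th Taylor coefficient at $\epsilon=0$ by $H^{(k)}$.

Set
$$g=\sqrt{p_{01}p_{10}},\qquad \lambda=p_{00}+p_{11}-1=p_{00}p_{11}-g^2 .$$
The source is i.i.d. exactly when $\lambda=0$, and we exclude this case. If $\lambda<0$ and $p_{00}=p_{11}$, flipping every second symbol changes the sign of $\lambda$ and leaves $H$ unchanged. After exchanging the names of the states if necessary, two cases therefore remain. In each we define a word $c$ and two numbers $0<\omega_-<\omega$.

* **Case I:** $\lambda>0$. Here $c=01$, $\omega>1$ solves $\omega+1/\omega=(1+\lambda)/g$, and $\omega_-=1/\omega$.
* **Case II:** $\lambda<0$ and $p_{00}<p_{11}$. Here $c=0$, $\omega=(g+\sqrt{|\lambda|})/p_{00}$, and $\omega_-=(g-\sqrt{|\lambda|})/p_{00}$. Since $\omega\omega_-=p_{11}/p_{00}>1$, we have $\omega>1$ and $\omega_->1/\omega$.

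With $\ell$ the length of $c$, define
$$\rho=\frac1{\omega^2-1},\qquad \kappa=\sqrt{|\lambda|\rho(1+\rho)},\qquad L=\ell\log\frac1\kappa, \tag{1}$$
$$\beta=\frac{g^2(1+2\rho)}{\kappa^2(1+\rho)}\quad\text{(Case I)},\qquad \beta=\frac{g}{\sqrt{|\lambda|}\,(1+\rho)}\quad\text{(Case II)}. \tag{2}$$
In both cases $\kappa<1/2$ (see the Appendix).

A star will denote evaluation at $\epsilon=-\rho$. Call a pair of words $(a,b)$ *admissible* if $a$ does not end with $c$ and $b$ does not begin with $c$. For such pairs put
$$\alpha(a,b)=e^{L}Q_*(acb)-Q_*(ab),\qquad \tau(a,b)=\frac{Q_*(ab)}{\alpha(a,b)},\qquad
\Lambda_m=\sum_{\substack{(a,b)\text{ admissible}\\ |a|=|b|=m}}\alpha\,e^{L\tau}. \tag{3}$$

**Theorem.** *In Cases I and II, all the numbers $\alpha(a,b)$ are positive, and $\Lambda_m=\Lambda+O((2\kappa)^m)$ for some $\Lambda>0$. As $k\to\infty$,*
$$H^{(k)}=(-1)^{k+1}A\,\rho^{-k}\,k^{-5/6}\,e^{-\mu k^{1/3}}\bigl(1+O(k^{-1/3})\bigr), \tag{4}$$
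*where*
$$\mu=3\Bigl(\frac{\pi^2L^2}{4\beta}\Bigr)^{1/3},\qquad A=\frac{2\Lambda\sqrt{\pi\mu}}{3L^2}.$$

Throughout, constants $C$ and implied constants may depend on the chain, but not on $k$ or on the words involved. We work with the variable
$$x=-\epsilon/\rho,$$
so that a star means $x=1$.

### 2.2 An invariant disc

As in [5], $Q(w)$ is the partition function of an Ising chain in a field determined by $w$. We write it in symmetric form. Let
$$M=\begin{pmatrix}p_{00}&g\\ g&p_{11}\end{pmatrix},\qquad \psi=\begin{pmatrix}\sqrt{\pi_0}\\ \sqrt{\pi_1}\end{pmatrix},\qquad E_0=\mathrm{diag}(1-\epsilon,\epsilon),\qquad E_1=\mathrm{diag}(\epsilon,1-\epsilon).$$
Put $B_r=ME_r$, $B_w=B_{r_N}\cdots B_{r_1}$ and $v(w)=B_w\psi$. Then
$$M\psi=\psi,\qquad B_0+B_1=M,\qquad Q(w)=\psi^Tv(w).$$
If $\bar b$ is the reversal of $b$, then $B_b^T=M^{-1}B_{\bar b}M$. Hence $Q(\bar b)=Q(b)$ and
$$Q(awb)=v(\bar b)^TM^{-1}B_w\,v(a). \tag{5}$$
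We also have $\det B_r=-\mathrm{sgn}(\lambda)\,\Delta$, where
$$\Delta=-|\lambda|\epsilon(1-\epsilon)=|\lambda|\rho x(1+\rho x),\qquad \Delta_*=\kappa^2 .$$

The *slope* of a vector $(v_0,v_1)$ is $z=v_1/v_0$. Let $T$ and $F_w$ be the maps induced on slopes by $M$ and $B_w$. For finite $z\ne0$ the vector $B_r(1,z)^T$ never vanishes. Thus $F_r(z)$, with values in the Riemann sphere, is holomorphic in $(z,x)$ for such $z$ and all $x$.

Let $\Omega$ be the closed disc with diameter $[\omega_-,\omega]$, and let $z_0$ be the slope of $\psi$.

**Lemma 1.** *The point $z_0$ is interior to $\Omega$. If $|x|\le1$ and $z\in\Omega$, then $F_0(z)$ and $F_1(z)$ are interior to $\Omega$, with the following exceptions, all at $x=1$:*
$$F_0(\omega)=1/\omega,\quad F_1(1/\omega)=\omega\quad\text{(Case I)};\qquad F_0(\omega)=\omega\quad\text{(Case II)}.$$

*Proof.* Let $\Omega'=\{-1/z:z\in\Omega\}$, a disc in the left half-plane. The equation $T(-1/z)=z'$ reads
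$$p_{00}zz'-g(z+z')+p_{11}=0 .$$
So $z\mapsto T(-1/z)$ exchanges $\omega$ and $\omega_-$ in Case I and fixes both in Case II. Since $T$ is a real Möbius map, it takes $\partial\Omega'$ to $\partial\Omega$.

In Case I, $T$ is locally increasing but reverses the order of the two real points of $\partial\Omega'$. In Case II it is locally decreasing but preserves their order. In both cases its pole must lie between these points. Hence $T$ maps the complement of $\Omega'$ onto the interior of $\Omega$. This applies in particular to $z_0=T(z_0)>0$.

Now consider the disc with diameter $[1/\omega,\omega]$. It contains $\Omega$, is invariant under $z\mapsto1/z$, and has center $\zeta>1$. For two of its points $z=\zeta+u$ and $z'=\zeta+u'$,
$$|zz'-1|=|(\zeta^2-1)+\zeta(u+u')+uu'|\le\omega^2-1=1/\rho,$$
with equality only if $z=z'=\omega$.

Let $z,z'\in\Omega$ and $|\epsilon|\le\rho$. The vector $E_0(1,z)^T$ has slope $-1/z'$ exactly when $\epsilon(1-zz')=1$. This forces $z=z'=\omega$ and $\epsilon=-\rho$. For $E_1$ the condition is $\epsilon(1-1/(zz'))=1$. This forces $z=z'=1/\omega$ and $\epsilon=-\rho$, which is possible only in Case I. In all other situations the slope lies outside $\Omega'$, and $T$ sends it into the interior of $\Omega$. ∎

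Call a two-letter word a *defect* if it does not occur in $ccc\cdots$. By Lemma 1, each defect maps $\Omega$ into its interior for all $|x|\le1$.

Let $\Omega_\eta$ be the closed $\eta$-neighborhood of $\Omega$. By compactness we can fix $\eta_0>0$ and a closed disc $K\subset\operatorname{int}\Omega$, with $z_0\in\operatorname{int}K$, such that for $|x|\le1+\eta_0$:

* the sets $\Omega_{\eta_0}$ and $F_r(\Omega_{\eta_0})$ lie in the open right half-plane;
* every defect maps $\Omega_{\eta_0}$ into $K$.

The conditional probabilities
$$q_r(z,x)=\frac{\psi^TB_r(1,z)^T}{\psi^T(1,z)^T}$$
are then holomorphic and nonzero near $\Omega_{\eta_0}\times\{|x|\le1+\eta_0\}$. They have holomorphic logarithms there, which we take to be real at $(z_0,0)$.

### 2.3 The periodic word

Near $x=1$ put $D=\Delta^{\ell/2}$, so that $\det B_c=D^2$ and $D_*=e^{-L}$. Define $\varphi$ by $\operatorname{tr}B_c=2D\cos\varphi$. The Appendix shows that
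$$\cos\varphi=1-\tfrac12\beta(x-1)+O((x-1)^2).$$
Thus $\varphi^2$ is a holomorphic local coordinate at $x=1$, real for real $x$, and
$$\log x=\varphi^2/\beta+O(\varphi^4). \tag{6}$$
By the Cayley–Hamilton theorem,
$$B_c^{\,j}=D^j\Bigl[\cos(j\varphi)\,I+\frac{\sin j\varphi}{\sin\varphi}\,Z\Bigr],\qquad Z=\frac{B_c}{D}-\cos\varphi\,I . \tag{7}$$
The matrix $Z_*$ is nilpotent. By Lemma 1, at $x=1$ the map $F_c$ fixes $\omega$ and is not the identity. Hence $Z_*\neq0$, and its kernel and image are both spanned by $(1,\omega)^T$.

**Lemma 2.** *For each $\gamma>0$ there is $C$ with the following property. Suppose that $x$ is close enough to $1$, $j$ is large enough, and $|\cos j\varphi|\ge\gamma\,|\sin j\varphi/\sin\varphi|$. Then, for one choice of the sign of $\varphi$,*
$$\varphi=\frac{\nu\pi}{j+u}\quad\text{with }\nu\in\{1,2,\dots\},\ u\in\mathbb C,\ |u|\le C,$$
*and $\log|x|=|\varphi|^2/\beta+O(|\varphi|^4)$.*

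*Proof.* We have $\varphi\ne0$ once $j>1/\gamma$. The hypothesis gives $|\tan j\varphi|\le2|\varphi|/\gamma$, which is small. So $j\varphi$ lies within $C|\varphi|$ of $\nu\pi$ for some integer $\nu$, and $\nu\ne0$ once $j>C$. Choose the sign of $\varphi$ so that $\nu>0$. Then $\arg\varphi=O(1/j)=O(|\varphi|)$, and the last claim follows by taking real parts in (6). ∎

## 3 Expansion to All Orders: the Symmetric Chain

This section is not needed for the Theorem. Let $p_{01}=p_{10}=p<1/2$ and $\bar p=1-p$, so that $\lambda=1-2p$ and $\Delta=-\lambda\epsilon(1-\epsilon)$. Write
$$\Pr(r_{N+1}=r_N\mid r_1\dots r_N)=\bar p+u_N .$$

Suppose the symbol $r_N$ had conditional probability $\chi$ given the earlier ones. By Bayes' rule, the posterior probability that the channel flipped it is $\theta=\epsilon(1-\epsilon-\chi)/((1-2\epsilon)\chi)$. Therefore
$$\bar p+u_N=\epsilon+(1-2\epsilon)(\bar p-\lambda\theta)=\bar p+\Delta/\chi .$$
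So $u_1=2\Delta$, and $u_{N+1}=\Delta/\chi$ with probability $\chi$, for each of the two values $\chi=p-u_N$ and $\chi=\bar p+u_N$. For $i\ge1$ this gives, as power series in $\Delta$,
$$\mathbb E\,u_{N+1}^i=\Delta^i\,\mathbb E\bigl[(p-u_N)^{1-i}+(\bar p+u_N)^{1-i}\bigr]=\Delta^i\sum_{j\ge0}W_{ij}\,\mathbb E\,u_N^j, \tag{8}$$
where
$$W_{ij}=\binom{i+j-2}{j}\bigl[p^{1-i-j}+(-1)^j\bar p^{\,1-i-j}\bigr].$$
In particular $W_{10}=2$, and $W_{1j}=0$ for $j\geq1$.

With $h_b$ the binary entropy function, we also have
$$C_{N+1}=\mathbb E\,h_b(p-u_N)=h_b(p)-\sum_{i\ge1}h_i\,\mathbb E\,u_N^i,$$
$$h_1=\log\frac{\bar p}{p},\qquad h_i=\frac{p^{1-i}+(-1)^i\bar p^{\,1-i}}{i(i-1)}\quad(i\ge2).$$

Insert (8) repeatedly. Each insertion produces at least one power of $\Delta$, so the coefficient of $\Delta^n$ is independent of $N$ for $N>n$. We show in Sec. 4 that $C_N\to H$ uniformly in a complex neighborhood of $\epsilon=0$. Expanding $\Delta^n$ in $\epsilon$, we obtain the following formula.

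**Proposition.** *For the symmetric chain with $0<p<1/2$, and every $k\ge1$,*
$$H^{(k)}=(-1)^{k+1}\sum_{n=\lceil k/2\rceil}^{k}\binom{n}{k-n}\lambda^n\sum_{\substack{s\ge1,\ i_1,\dots,i_s\ge1\\ i_1+\dots+i_s=n}}h_{i_1}W_{i_1i_2}\cdots W_{i_{s-1}i_s}W_{i_s0}. \tag{9}$$

All terms of the sum are nonnegative, and those with $s=1$ are positive. So the signs alternate strictly from $k=1$ on. For $k=2$ the formula gives $-2\lambda\log(\bar p/p)-\lambda^2/(2p^2\bar p^2)$, the second-order result of [5].

## 4 Bounds Derived from Words of Finite Length

We return to the general chain. For each word $w$ define
$$J(w)=\sum_{r,r'}\Phi(rwr')-\sum_r\Phi(rw)-\sum_{r'}\Phi(wr')+\Phi(w),$$
where $r,r'\in\{0,1\}$. Since $\sum_{|w|=N}J(w)=C_{N+1}-C_{N+2}$, we have for $0\le\epsilon\le1$
$$H=H_1-\sum_wJ(w). \tag{10}$$
This is the usual decomposition of the entropy rate into conditional mutual informations.

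We now continue each $J(w)$ beyond the unit disc in $x$. How far we can go depends on the longest periodic stretch in $w$. Let $n(w)$ be the largest $j$ such that $c^j$ occurs in $w$, and put
$$X_n=\exp\frac{\pi^2}{\beta(n+\log n)^2}.$$

**Lemma 3.** *For each $\eta\in(0,\eta_0]$ there is $n_0$ such that $F_w(K)\subset\Omega_\eta$ whenever $n\ge n_0$, $n(w)\le n$ and $|x|\le X_n$.*

*Proof.* First let $w=ac^jb$ with $|a|,|b|\le1$ and $j\le n$. Suppose the claim fails along a sequence $n\to\infty$, with data $j_n$, $x_n$ and $z_n\in K$. We may assume that $a$ and $b$ are fixed, that $x_n$ and $z_n$ converge, and that $j_n$ is constant or tends to infinity. Note that $|\lim x_n|\le 1$.

If $\lim x_n\ne1$, Lemma 1 shows that both $F_r$ map $\Omega$ into itself for large $n$, a contradiction. If $j_n$ is constant, Lemma 1 and continuity give a contradiction.

So suppose $x_n\to1$ and $j_n\to\infty$. Then $\sin\varphi\cot(j_n\varphi)\to0$. Otherwise Lemma 2 would give, along a subsequence, $|\varphi|\ge\pi/(n+C)$ and hence
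$$\log|x_n|\ge\frac{\pi^2}{\beta(n+C)^2}-O(n^{-4})>\log X_n .$$
By (7), a scalar multiple of $B_c^{\,j_n}$ therefore tends to $Z_*$. The points $F_a(z_n)$ tend to an interior point of $\Omega$, which is different from $\omega$. Thus $F_w(z_n)\to F_b(\omega)\in\Omega$, again a contradiction.

A general word can be split, reading from the left, as $w_1e_1w_2e_2\cdots w_s$. Here the $e_i$ are defects, and the possibly empty words $w_i$ contain no defect. Each $w_i$ has the form just treated, so it maps $K$ into $\Omega_\eta$. Each $e_i$ maps $\Omega_\eta$ back into $K$. ∎

Take $\eta=\eta_0$. The lemma applies to every prefix of $w$, so $Q(w)$ is a product of nonzero factors $q_r$ on $|x|\le X_n$. Since $Q(w)>0$ at $x=0$, it follows that $Q_*(w)>0$ for all $w$. Thus $Q_*$ is itself the law of a stationary process.

Let $\psi^\perp$ be a unit vector orthogonal to $\psi$, and write
$$v(w)=Q(w)\,\xi(w),\qquad \xi(w)=\psi+y(w)\psi^\perp .$$
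The coordinate $y$ is a real Möbius function of the slope, with its pole at a negative slope. In this coordinate $\Omega_{\eta_0}$ is again a disc, and $z_0$ is the origin.

**Lemma 4.** *Let $n\ge\max(n_0,n(w)+1)$ and $|x|\le X$, where $1\le X\le X_n$. Then*
$$\sum_rQ(rw)\bigl(y(rw)-y(w)\bigr)=0,\qquad \sum_r|Q(rw)|\,|y(rw)-y(w)|^2\le C(\kappa X)^{|w|}. \tag{11}$$
*Moreover, $J(w)$ is holomorphic on this disc and satisfies $|J(w)|\le C(\kappa X)^{|w|}$.*

*Proof.* The identity follows from $\sum_rv(rw)=B_wM\psi=v(w)$.

In the coordinate $y$, the derivative of $F_w$ at the origin is $\det B_w/Q(w)^2$. By Lemma 3, $F_w$ is uniformly bounded on a fixed neighborhood of the origin. Cauchy's estimate gives
$$|\Delta|^{|w|}\le C|Q(w)|^2,$$
and the same holds with $rw$ in place of $w$. Next,
$$|y(rw)-y(w)|=\frac{|\det B_w|\,|\det(\psi,B_r\psi)|}{|Q(w)Q(rw)|}\le\frac{C|\Delta|^{|w|}}{|Q(w)Q(rw)|}.$$
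For $|w|\ge1$ the second sum in (11) is therefore at most $C|\Delta|^{(|w|-1)/2}$. Since $|\Delta|\le\kappa^2X^2$, this is the required bound. For the empty word the sum is simply bounded.

Finally, let $f=\sum_rq_r\log q_r$, regarded as a function of $y$ for given $x$. Then
$$J(w)=\sum_rQ(rw)\bigl[f(y(rw))-f(y(w))\bigr].$$
The function $f$ is holomorphic in $(y,x)$, with uniformly bounded second derivative in $y$ on the disc $\Omega_{\eta_0}$. Taylor's formula and (11) finish the proof. ∎

Since $2\kappa<1$, the series (10) converges uniformly on $|x|\le1$. This also proves the convergence of $C_N$ used in Sec. 3. The function $H_1$ is holomorphic for $|x|\le1+\eta_0$. Writing $[x^k]$ for the coefficient of $x^k$, we obtain
$$(-1)^{k+1}\rho^kH^{(k)}=\sum_w[x^k]J(w)+O\bigl((1+\eta_0)^{-k}\bigr). \tag{12}$$

## 5 The Coefficients at Large Order

Put
$$V(u)=Lu+\frac{\pi^2k}{\beta u^2},\qquad t=\Bigl(\frac{2\pi^2k}{\beta L}\Bigr)^{1/3}.$$
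Then $V(st)=Lt\,(s+\tfrac12s^{-2})$. The convex function $V$ has its minimum at $t$, where $V(t)=\tfrac32Lt=\mu k^{1/3}$. For some $\delta>0$,
$$V(u)\ge V(t)+\delta|u-t|\qquad\text{whenever }u>0,\ |u-t|\ge t/20. \tag{13}$$
Call a quantity *negligible* if it is $O(k^{-s}e^{-V(t)})$ for every $s$. Set
$$j_1=\lfloor0.9\,t\rfloor,\qquad j_2=\lfloor1.1\,t\rfloor,\qquad m=\lceil\log^2k\rceil .$$

### 5.1 The words that contribute

Enlarge $n_0$ so that $\gamma_0=2\kappa X_{n_0}<1$. By Lemma 4 and Cauchy's estimate, the words with $n(w)<n_0$ contribute $O(X_{n_0}^{-k})$ to (12).

For $n>n_0$ there are at most $(i+1)2^i$ words with $n(w)=n-1$ and $|w|=\ell\,n(w)+i$. Since $X_n^{\ell n}$ is bounded, these words satisfy
$$\sum\bigl|[x^k]J(w)\bigr|\le C(i+1)\gamma_0^i\,e^{-Ln}X_n^{-k}=C(i+1)\gamma_0^i\,n^Le^{-V(n+\log n)}.$$
By (13), the total over $n(w)\notin[j_1,j_2]$ is negligible. So is the total over $i\ge m$, because $\gamma_0^m$ decays faster than any power of $k$.

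Every remaining word has the form $ac^jb$ with $(a,b)$ admissible, $|a|,|b|<m$ and $j_1\le j\le j_2$. For large $k$, different triples $(a,j,b)$ of this kind give different words, since $c^j$ is the only long maximal block of consecutive copies of $c$. Up to a negligible error, we may thus sum (12) over exactly these triples. From now on, sums over $a$ and $b$ are restricted to admissible words.

This sum telescopes. As $a$ ranges over the admissible words with $|a|<m$, the words $0a$ and $1a$ range over the admissible words of lengths $1,\dots,m$ together with the word $c$. So for any function $G$,
$$\sum_{|a|<m}\bigl[G(0a)+G(1a)-G(a)\bigr]=\sum_{|a|=m}G(a)+G(c)-G(\emptyset).$$
The mirror identity holds for $b$. Applying both to the definition of $J$ and summing over $j$ gives
$$\sum_{j=j_1}^{j_2}\ \sum_{|a|,|b|<m}J(ac^jb)=\sum_{j=j_1}^{j_2}\ \sum_{|a|=|b|=m}\Phi(ac^jb)+U_{j_2+1}-U_{j_1}, \tag{14}$$
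where
$$U_j=\sum_{|a|=m}\Phi(ac^j)+\sum_{|b|=m}\Phi(c^jb)+\Phi(c^{j+1})-\Phi(c^j).$$

### 5.2 The amplitude

In this subsection $m$ may be any large integer. Let $(a,b)$ be admissible with $|a|,|b|\le m$. By (5) and (7), for $x$ near $1$ with $|x|\le X_m$,
$$Q(ac^jb)=Q(a)Q(b)\,D^j\,G_j(x),\qquad G_j=f_0\cos j\varphi+f_1\frac{\sin j\varphi}{\sin\varphi}, \tag{15}$$
where
$$f_0=\xi(\bar b)^TM^{-1}\xi(a),\qquad f_1=\xi(\bar b)^TM^{-1}Z\,\xi(a).$$
We claim that there is a fixed neighborhood of $1$ in which, for $|x|\le X_m$,
$$|f_0|\le C,\qquad 1/C\le|f_1|\le C. \tag{16}$$

The upper bounds follow from Lemma 3. For the lower bound, put $\omega'=1/\omega$ in Case I and $\omega'=\omega$ in Case II, so that $T(-1/\omega')=\omega$. The rank-one form $\xi'^TM^{-1}Z_*\xi$ vanishes only if $\xi$ has slope $\omega$ or $\xi'$ has slope $\omega'$.

By Lemma 1, at $x=1$ a two-letter word can carry a point of $\Omega$ to $\omega$ only if it ends with $c$, and to $\omega'$ only if it ends with $\bar c$. Admissibility excludes the first possibility for the last two letters of $a$, and the second for those of $\bar b$. By Lemma 3, these letters act on a point of $\Omega_\eta$, where $\eta$ can be fixed as small as we wish. Words of length at most one carry $z_0$ to interior points. By compactness, the slopes of $\xi(a)$ and $\xi(\bar b)$ therefore stay a fixed distance from $\omega$ and $\omega'$ respectively, for $x$ near $1$. This proves (16).

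At $x=1$, (15) reads
$$Q_*(ac^jb)=Q_*(a)Q_*(b)\,e^{-Lj}\,(f_{0*}+jf_{1*}).$$
This is positive for every $j$, so $f_{1*}>0$. Taking $j=0$ and $j=1$ identifies the quantities in (3):
$$\alpha=Q_*(a)Q_*(b)f_{1*}>0,\qquad \tau=f_{0*}/f_{1*}=O(1). \tag{17}$$

Consequently
$$\Lambda_m=\sum_{|a|=|b|=m}Q_*(a)Q_*(\bar b)\,\Psi\bigl(y_*(a),y_*(\bar b)\bigr),\qquad \Psi=f_{1*}\,e^{Lf_{0*}/f_{1*}}.$$
The slopes here are real, and $\omega,\omega'$ are end points of $\Omega\cap\mathbb R$. So all arguments of $\Psi$ lie in a fixed compact rectangle on which $\Psi$ is smooth and positive.

Passing from $m$ to $m+1$ replaces $a$ by $0a,1a$ and $\bar b$ by $0\bar b,1\bar b$. Make these replacements one at a time, and use Taylor's formula and (11) with $X=1$. This gives $|\Lambda_{m+1}-\Lambda_m|\le C(2\kappa)^m$. The weights $Q_*(a)Q_*(\bar b)$ add up to $(1-Q_*(c))^2>0$ for every $m\ge2$, so the limit $\Lambda$ is positive. This proves the first sentence of the Theorem.

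### 5.3 The contribution of one word

We return to $m=\lceil\log^2k\rceil$.

**Lemma 5.** *Uniformly over admissible $(a,b)$ with $|a|,|b|\le m$, and over $j_1\le j\le j_2+2$,*
$$[x^k]\Phi(ac^jb)=\alpha e^{L\tau}\,\frac{\beta j^3}{2\pi^2k^2}\,e^{-V(j+\tau)}\bigl(1+O(1/t)\bigr)+O(e^{-2Lt}).$$

*Proof.* Let $R(x)=Q(ac^jb)=\sum_lR_lx^l$, and let $N=O(t)$ be the length of the word. Then $R$ is an average of products of $N$ factors, each equal to $1+\rho x$ or $-\rho x$. So $\deg R\le N$ and $\sum_l|R_l|\le(1+\rho)^N$.

Let $x_i$ be the zeros of $R$, counted with multiplicity. Using $\log R=\log R(0)+\sum_i\log(1-x/x_i)$, we find for $k>N$
$$[x^k]R\log R=-\sum_i\sum_l\frac{R_l\,x_i^{\,l-k}}{k-l}=-\sum_i\int_{x_i}^{\infty}R(x)\,x^{-k-1}dx, \tag{18}$$
where each integral runs radially outward.

*Removing distant zeros.* Put $Y=e^{\Gamma/t^2}$. The parts of the rays in $|x|\ge Y$ contribute at most $N(1+\rho)^NY^{N-k}$. Since $k/t^2$ is proportional to $t$, this is $O(e^{-2Lt})$ if we fix $\Gamma>2\pi^2/\beta$ large enough. Note that $Y<X_m$ for large $k$.

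*Locating the other zeros.* By Lemma 1, each point $x\neq1$ of the closed unit disc has a neighborhood in which both $F_r$ preserve $\Omega$. No $Q(w)$ vanishes there. Hence the zeros of $R$ in $|x|<Y$ tend to $1$ uniformly as $k\to\infty$.

By (15) and (16), these zeros satisfy the hypothesis of Lemma 2. So at each of them $\varphi=\nu\pi/(j+u)$ with $|u|\le C$. Since $|x|<Y$, the same lemma gives $\varphi=O(1/t)$. The remaining parts of the rays therefore lie in a disc $|x-1|\le\Gamma'/t^2$, where we fix $\Gamma'$ large.

The functions $y(w)$ with $|w|\le m$ are uniformly bounded on $|x|\le X_m$, and $X_m-1$ is of order $m^{-2}$. Cauchy's estimate then gives, for $|x-1|\le2\Gamma'/t^2$,
$$f_0=f_{0*}+O(m^2/t^2),\qquad f_1=f_{1*}+O(m^2/t^2).$$
On this disc, each of the at most $2m$ factors $q_r$ that make up $Q(a)Q(b)$ likewise equals its starred value times $1+O(m^2/t^2)$. Also $D^j=e^{-Lj}(1+O(1/t))$ and $j\varphi=O(1)$. Hence on this disc
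$$R=Q_*(a)Q_*(b)\,e^{-Lj}\,\bigl(1+O(1/t)\bigr)\,G_j,\qquad G_j=O(t). \tag{19}$$

*Zeros with $\nu\ge2$.* For these, Lemma 2 gives
$$Lj+k\log|x_i|\ge Lt\Bigl(0.9+\frac{2}{1.1^2}-o(1)\Bigr)\ge2.5\,Lt .$$
There are at most $N$ of them, so by (19) their total contribution is $O(e^{-2Lt})$.

*Zeros with $\nu=1$.* Use $u=\pi/\varphi-j$ as a coordinate on $|u|\le C$, enlarging $C$ so that $C>|\tau|+1$ for all admissible pairs. Since $j\varphi=\pi-u\varphi$,
$$G_j=-f_0\cos u\varphi+f_1\frac{\sin u\varphi}{\sin\varphi}=f_{1*}\,(u-\tau)+O(m^2/t^2).$$
By Rouché's theorem there is exactly one zero, $u_1=\tau+O(m^2/t^2)$. It is simple, and it is real by conjugation symmetry. By Cauchy's estimate, $dG_j/du=f_{1*}+O(m^2/t^2)$ there.

By (6), at the corresponding point $x_1\in(1,Y)$,
$$k\log x_1=\frac{\pi^2k}{\beta(j+\tau)^2}+O(1/t),\qquad \frac{d\log x}{du}=-\frac{2\pi^2}{\beta j^3}\bigl(1+O(1/t)\bigr).$$
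From (17), (19) and Cauchy's estimate we get $R'=O(\alpha e^{-Lj}t^3)$ and $R''=O(\alpha e^{-Lj}t^5)$ on $[x_1,Y]$. Thus, for $0\le\sigma\le\log(Y/x_1)$,
$$R(x_1e^\sigma)=-\alpha e^{-Lj}\,\frac{\beta j^3}{2\pi^2}\Bigl[\bigl(1+O(1/t)\bigr)\sigma+O(t^2\sigma^2)\Bigr].$$
We have $k\log(Y/x_1)\ge t/C$ and $t^2/k=O(1/t)$. So the contribution of $x_1$ to (18) is
$$-x_1^{-k}\int_0^{\log(Y/x_1)}R(x_1e^\sigma)e^{-k\sigma}d\sigma=\alpha\,e^{-Lj}x_1^{-k}\,\frac{\beta j^3}{2\pi^2k^2}\bigl(1+O(1/t)\bigr).$$
Finally, $e^{-Lj}x_1^{-k}=e^{L\tau}e^{-V(j+\tau)}(1+O(1/t))$. ∎

### 5.4 Summing the contributions

Apply Lemma 5 to every term on the right of (14). There are $O(t\,4^m)=e^{o(t)}$ terms, so the errors $O(e^{-2Lt})$ have a negligible total. The coefficients of $x^k$ in $U_{j_1}$ and $U_{j_2+1}$ are negligible by (13).

For the main sum, write $j+\tau=t+\sigma\sqrt t$. For $|\sigma|\le\log t$, Taylor expansion gives
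$$j^3e^{-V(j+\tau)}=t^3e^{-V(t)}e^{-3L\sigma^2/2}\Bigl[1+\frac{3\sigma+2L\sigma^3}{\sqrt t}+O\Bigl(\frac{1+\sigma^6}{t}\Bigr)\Bigr].$$
The terms with $|\sigma|>\log t$ are negligible by the convexity of $V$.

The values of $\sigma$ lie on a shifted lattice of spacing $t^{-1/2}$. By Poisson summation, the sum of a polynomial times a Gaussian over this lattice equals $\sqrt t$ times its integral, up to an exponentially small error. The odd term therefore drops out, and uniformly for bounded $\tau$,
$$\sum_{j=j_1}^{j_2}j^3e^{-V(j+\tau)}=t^3\sqrt{\frac{2\pi t}{3L}}\;e^{-V(t)}\bigl(1+O(1/t)\bigr).$$

The weights $\alpha e^{L\tau}$ are positive and add up to $\Lambda_m=\Lambda(1+O(1/t))$. Also $\beta t^3=2\pi^2k/L$. Equations (12) and (14) now give
$$(-1)^{k+1}\rho^kH^{(k)}=\frac{\Lambda}{Lk}\sqrt{\frac{2\pi t}{3L}}\;e^{-V(t)}\bigl(1+O(1/t)\bigr).$$
Substituting $V(t)=\mu k^{1/3}$ and $t=2\mu k^{1/3}/(3L)$ yields (4). This completes the proof of the Theorem. ∎

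## 6 The Radius of Convergence

By the Theorem, the radius of convergence is exactly $\rho$. In terms of the transition probabilities, (1) reads
$$\rho=\frac12\left[\frac{p_{00}+p_{11}}{\sqrt{(p_{00}+p_{11})^2-4p_{01}p_{10}}}-1\right]\qquad\text{(Case I)},$$
$$\rho=\frac{p_{00}^2}{\bigl(\sqrt{p_{01}p_{10}}+\sqrt{1-p_{00}-p_{11}}\,\bigr)^2-p_{00}^2}\qquad\text{(Case II)}.$$

The asymptotic formula (4) gives three further conclusions.

**Behavior on the circle.** The series and all its termwise derivatives converge absolutely on $|\epsilon|=\rho$. Thus every derivative of $H$ stays bounded up to the boundary of the disc of convergence.

**Truncation error.** By (4), $H^{(k+1)}/H^{(k)}\to-1/\rho$. Hence for fixed $0<\epsilon<\min(\rho,1)$,
$$H-\sum_{i<k}H^{(i)}\epsilon^i\ \sim\ (-1)^{k+1}\frac{A}{1+\epsilon/\rho}\Bigl(\frac\epsilon\rho\Bigr)^kk^{-5/6}e^{-\mu k^{1/3}}\qquad(k\to\infty).$$

**Extrapolation of ratios.** The estimate in [5] was obtained by fitting the ratios $H^{(k)}/H^{(k+1)}$ to a rational function of $k$. Such a form would give $H^{(k)}/H^{(k+1)}=-\rho+O(1/k)$, and hence $\log|\rho^kH^{(k)}|=O(\log k)$. This is ruled out by (4).

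For the symmetric chain with $0<p<1/2$ we have $\kappa=p/2$, and
$$\rho=\frac12\Bigl(\frac{1-p}{\sqrt{1-2p}}-1\Bigr),\qquad \mu=3\left[\frac{\pi^2(1+\rho)}{4(1+2\rho)}\log^2\frac2p\right]^{1/3}.$$
In this range of $p$, the series converges at $\epsilon=0.01$ exactly when $p\ge0.1646\ldots$, and at $\epsilon=0.2$ exactly when $p\ge0.4117\ldots$. The thresholds read off from eleven orders in [5] were about $0.1$ and $0.37$. The direction of this discrepancy is consistent with the factor $e^{-\mu k^{1/3}}$, which delays the growth of the terms when $\epsilon>\rho$.

## 7 Summary

We considered a two-state Markov chain with positive transition probabilities, not i.i.d., observed through a binary symmetric channel. We determined the coefficients of the low-noise expansion of its entropy rate up to a relative error $O(k^{-1/3})$. This gives the radius of convergence, the behavior on the circle of convergence and the asymptotic truncation error. For the symmetric chain we also obtained a finite formula for every coefficient.

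The large orders come from long periodic stretches of the observed word. These stretches alternate when the source is positively correlated. When it is negatively correlated and asymmetric, they repeat the rarer symbol. Asymmetric channels and larger alphabets are not covered by our argument.

## Appendix

We verify that $\kappa<1/2$, that $\cos\varphi=1$ at $x=1$, and that $-2\,d(\cos\varphi)/dx=\beta$ there. Put $d_0=p_{11}-p_{00}$. From (1),
$$1+\rho=\rho\omega^2,\qquad \kappa=\sqrt{|\lambda|}\,\rho\omega=\frac{\sqrt{|\lambda|}}{\omega-1/\omega},\qquad \frac{\Delta'(1)}{\Delta(1)}=\frac{1+2\rho}{1+\rho}=1+\omega^{-2}.$$

*Case I.* We have $(1+\lambda)^2-4g^2=d_0^2+4\lambda>0$. So $\omega>1$ exists, and $g^2(\omega-1/\omega)^2=d_0^2+4\lambda$. Hence
$$\kappa^2=\frac{\lambda g^2}{d_0^2+4\lambda}\le \frac{g^2}{4}<\frac14 .$$
Moreover,
$$\operatorname{tr}B_c=g^2+(d_0^2+2\lambda)\epsilon(1-\epsilon)=2\Delta+g^2(1-\Delta/\kappa^2).$$
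Since $D=\Delta$, this gives $\cos\varphi=1+\tfrac12g^2(\Delta^{-1}-\kappa^{-2})$. At $x=1$ this equals $1$, and its derivative is $-\beta/2$ by (2).

*Case II.* We have $p_{00}\omega=g+\sqrt{|\lambda|}$ and $p_{11}/\omega=g-\sqrt{|\lambda|}$. Since $\omega-1/\omega>\omega-\omega_-=2\sqrt{|\lambda|}/p_{00}$, we get $\kappa<p_{00}/2<1/2$.

Here $D=\sqrt\Delta$ and $\operatorname{tr}B_c=p_{00}-d_0\rho x$. At $x=1$ the trace equals $\rho\omega(p_{00}\omega-p_{11}/\omega)=2\kappa$, so $\cos\varphi=1$. Using $d_0/\omega=(g-\sqrt{|\lambda|})-(g+\sqrt{|\lambda|})\omega^{-2}$, we find
$$-2\,\frac{d\cos\varphi}{dx}\Big|_{x=1}=\frac{d_0}{\omega\sqrt{|\lambda|}}+1+\omega^{-2}=\frac{g\,(1-\omega^{-2})}{\sqrt{|\lambda|}}=\beta .$$
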